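# A Complete Class Theorem for Local Averaging in Offline Average-Cost Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel-based reinforcement learning owes its stability to nonnegative averaging weights, a restriction that is costly in regression. We show that it costs no accuracy when the optimal average cost of a Markov decision process is estimated from $m$ transitions at prescribed state-action pairs, in the worst case over the dynamics. We assume $M$ actions, a compact path-connected state space and sub-Gaussian noise, and we impose no bound on the mixing time. For each action, the optimal action-value function lies, up to a constant, in one of $N$ known convex classes of continuous functions of uniformly bounded oscillation. If any estimator attains given accuracies on these classes with failure probability $\delta\le 1/20$, then value iteration with a min–max of local averages attains the same accuracies with failure probability at most $30NMm\,\delta\log^{3/2}(1/\delta)$. For $N=1$, local averaging with a known offset suffices. An explicit modulus describes the attainable accuracies. For uniform designs on the $d$-torus and $\beta$-smooth functions of $k$ unknown coordinates, the minimax exponent is $\zeta/(2\zeta+\min\{2k,d\})$ with $\zeta=\min\{\beta,2\}$, whereas regression has exponent $\beta/(2\beta+k)$.

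## I. Introduction

We study the estimation of the optimal average cost of a Markov decision process (MDP) from sampled transitions. On a continuous state space, the usual approach alternates dynamic programming with a regression step. Many regression methods make this iteration diverge [1], but methods that average with nonnegative weights do not [2], [3]. Ormoneit and Glynn [4] developed this approach for average-cost problems. They interpreted the weights as the transition probabilities of an artificial finite MDP, studied its consistency, and argued that this interpretation singles out local averaging among regression methods. Later work weakened their continuity assumptions [5] and obtained rates for discounted Lipschitz problems [6], [7].

What has remained unclear is how much accuracy is given up for stability. In regression, nonnegative weights cannot exploit more than two derivatives, so they miss Stone's optimal rates [8]. Weights fixed in advance also cannot discover which variables matter, and refitting them to the responses forfeits the convergence guarantee [9]. One would therefore expect some less stable algorithm to do better.

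We prove that none does, in the worst case over all dynamics compatible with the prior information about the value function. Under the assumptions of Section II, our results are as follows.

1. Every estimator is matched by a stable value iteration, with the same accuracy on each of $N$ convex classes and a failure probability larger by a factor of about $NMm$ (Theorem 1). For one class this iteration solves an artificial MDP. For several classes it solves an artificial zero-sum game.
2. At high confidence, the minimax error for every such family of classes and every design is given by a one-sided modulus of continuity (Theorem 2).
3. If the noise level is at least half the oscillation bound, continuing each sample into an exploratory trajectory weakens the lower bound only by a logarithmic factor and a parametric term (Theorem 3).
4. For uniform designs on the torus, no algorithm profits from smoothness beyond order two. Not knowing the $k$ relevant coordinates raises the effective dimension to $\min\{2k,d\}$ (Theorem 4).

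The closest lower bounds concern offline learning with a realizable value function. They establish hardness for particular features or for specially constructed classes [10]–[13]. Perdomo et al. [14] characterize when moment-based linear estimators succeed. Here the class and the design are given, all estimators compete, and the two bounds meet.

We use two ideas from elsewhere. Zanette [11] showed, for features in a Euclidean ball, that successor states can erase the information in all samples outside a spherical cap. Donoho [15] derived near-optimal affine estimators from a modulus of continuity. Cai and Low [16] and Juditsky and Nemirovski [17] extended this to unions of convex sets, and our min–max combination of pairwise estimates is adapted from [17]. A related modulus governs one-step off-policy problems [18]. The weights in this statistical literature are signed. Our main observation is that the two ideas fit together exactly: *nonnegativity of the weights is the convex dual of the adversary's choice of dynamics.*

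Section II formulates the problem. Section III constructs the averaging operators, and Section IV the resulting algorithm. Section V states the optimality results, Section VI computes rates, and Section VII concludes. The proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

Let $\mathcal X$ be the state space and $A=\{1,\dots,M\}$ the action space. Applying $a$ at $x$ produces a random cost $C$ and a successor $Y$. Their joint law is an unknown Borel kernel, with expectation $E_{x,a}$.

### A. The Average-Cost Optimality Equation

We write the optimality equation in action-value form:

$$\eta^*+Q^*(x,a)=E_{x,a}[C+h^*(Y)],\qquad h^*(x)=\min_a Q^*(x,a).\tag{1}$$

If (1) has a bounded solution, then $\eta^*$ is the optimal average cost from every initial state [19]. The case $M=1$ is the evaluation of a fixed policy.

### B. Assumptions

**A.1:** $\mathcal X$ is a compact, path-connected metric space.

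**A.2:** $F_1,\dots,F_N$ are known nonempty convex sets of continuous functions on $\mathcal X$, and each member $f$ satisfies $\max f-\min f\le B$. Equation (1) has a solution such that, for each $a$, the function $Q^*(\cdot,a)$ differs by a constant from a member of some $F_{l(a)}$.

**A.3:** For a known $\sigma>0$, the noise $\xi=C+h^*(Y)-\eta^*-Q^*(x,a)$ satisfies $E_{x,a}e^{\theta\xi}\le e^{\theta^2\sigma^2/2}$ for all $\theta,x,a$.

An MDP satisfying these assumptions is *admissible of type* $l(\cdot)$. The type is unknown. We write $F=\bigcup_l F_l$. Nothing else is assumed about the dynamics. Connectedness is needed only for lower bounds; Appendix III gives a version of Proposition 1 without it.

### C. Training Data and Accuracy

The *design* is a fixed list of pairs $(z_s,a_s)$, $s=1,\dots,m$. We observe one independent outcome $(C_s,Y_s)$ at each pair. Let $\mathcal S_a=\{s:a_s=a\}$ and assume $m_a=\#\mathcal S_a\ge1$. Trajectory data are treated in Theorems 3 and 4.

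An *estimator* is any measurable, possibly randomized, function of the data. It may use the design, the classes and $\sigma$. Given $r=(r_1,\dots,r_N)\ge0$, we call $\hat\eta$ *$(r,\delta)$-accurate* if

$$P\Big(|\hat\eta-\eta^*|>\max_a r_{l(a)}\Big)\le\delta$$

for every admissible MDP and each of its types. Unequal entries of $r$ describe estimators that do better on simpler classes. The *minimax error* $\mathcal R(\delta)$ is the infimum of all $\rho$ for which a $((\rho,\dots,\rho),\delta)$-accurate estimator exists.

## III. Averaging Operators

For a function $u$ let $\|u\|_a^2=\sum_{s\in\mathcal S_a}u(z_s)^2$. Let $\Delta_a$ be the set of probability vectors on $\mathcal S_a$. For $w\in\Delta_a$, write $w\cdot u=\sum_s w_su(z_s)$, and let $\|w\|$ be the Euclidean norm.

Put $D_{ij}=\{(f-g)/2: f\in F_i,\ g\in F_j\}$. For $\tau>0$ define the *cap modulus*

$$\omega_{ij}(\tau)=\sup\big\{\max u-t:\ u\in D_{ij},\ a\in A,\ t\in\mathbb R,\ \|(u-t)_+\|_a\le\tau\big\},\tag{2}$$

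and let $\omega=\max_{i,j}\omega_{ij}$. This is the greatest height that can be cut off the top of a difference $u$ while changing its sampled values by at most $\tau$. Unlike the modulus used in regression, it does not require $u$ to be small anywhere.

The worst-case bias plus noise of a weight vector at $x$ is

$$J_{ij}(x,w)=\sup_{u\in D_{ij}}\{u(x)-w\cdot u\}+\tau\|w\|.$$

**Lemma 1:** The function $J_{ij}(x,\cdot)$ has a unique minimizer $w_{ij}(x,a)$ in $\Delta_a$, which is Borel in $x$. Moreover,

$$\max_a\ \sup_x\ \min_{w\in\Delta_a}J_{ij}(x,w)=\omega_{ij}(\tau).\tag{3}$$

Given $r$, and with $w=w_{ij}(x,a)$, define the offset

$$b_{ij}(x,a)=\sup_{f\in F_i}\{f(x)-w\cdot f\}+\tau\|w\|-r_i.\tag{4}$$

Our regression operator maps responses $v=(v_s)$ to

$$\hat\Gamma_{x,a}v=\min_j\max_i\Big\{b_{ij}(x,a)+\sum_{s\in\mathcal S_a}w_{ij,s}(x,a)\,v_s\Big\}.\tag{5}$$

For $N=1$ this is an average plus a known offset. If also $F=-F$, the offset can be replaced by zero. We give three examples.

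1. **Nearest Neighbor Weights.** Let $F$ be the 1-Lipschitz functions. Then $J(x,w)=\sum_sw_s\,\mathrm{dist}(z_s,x)+\tau\|w\|$. The minimizer is proportional to $(\rho-\mathrm{dist}(z_s,x))_+$, where the bandwidth $\rho$ gives this vector norm $\tau$. These triangular weights are the nearest neighbor rule of Anava and Levy [20].

2. **Linear Features.** Let $F=\{\langle\theta,\phi(\cdot)\rangle:|\theta|\le1\}$, where $\phi$ is a continuous map into a Hilbert space. Then
$$\omega(\tau)=\max_a\sup_x\min_{w\in\Delta_a}\Big\{\Big|\phi(x)-\sum_sw_s\phi(z_s)\Big|+\tau\|w\|\Big\}.$$
Thus $\omega$ is small exactly when every feature vector is close to a well-spread convex combination of sampled ones. Convex-hull conditions have served as sufficient conditions for planning [21], [22]. By Theorem 2, this condition is also necessary in our setting, for every feature map and design.

3. **Variable Selection.** Let each $F_l$ consist of smooth functions of one set of $k$ coordinates. The weights $w_{ij}$ then take account of the coordinates used by either class. The minimum and maximum in (5) choose among these weights according to the responses.

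## IV. Approximate Dynamic Programming

As in [3], we average the observed costs together with the successor values:

$$(\hat Th)(x)=\min_a\hat\Gamma_{x,a}\big((C_s+h(Y_s))_s\big).\tag{6}$$

### A. An "Artificial" Game

The right side of (6) involves $h$ only at $Y_1,\dots,Y_m$. On these points, $\hat T$ is the dynamic programming operator of a finite zero-sum game. At state $x$ the minimizer chooses $(a,j)$, and the maximizer replies with $i$. An index $s$ is drawn from $w_{ij}(x,a)$, the minimizer pays $b_{ij}(x,a)+C_s$, and play moves to $Y_s$. For $N=1$ the maximizer has no choice, and we recover an artificial MDP of the kind used in [4].

### B. Stability

For every data set, $\hat T$ preserves order and commutes with the addition of constants. It is therefore nonexpansive in the supremum norm, although its effective weights change with $h$. A piecewise affine nonexpansive map of a finite-dimensional space acts as a translation on some half-line, possibly reduced to a point [23]. Hence the limit

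$$\hat\eta=\lim_{n\to\infty}n^{-1}(\hat T^n0)(Y_1)\tag{7}$$

exists. This is our estimator. Once the weights have been computed, an iteration takes $O(N^2m^2)$ operations. Stopping after $n$ iterations adds at most $B/n$ to the error bounds below.

## V. Optimality

We first give a condition that every accurate estimator must satisfy. We then show that the same condition makes the artificial game accurate. Let $\Phi$ be the standard normal distribution function, and define $\kappa_\delta$ by $\Phi(-\kappa_\delta)=\delta$. Assumptions A.1–A.3 are in force throughout.

**Proposition 1:** If $0<\delta<1/2$ and some estimator is $(r,\delta)$-accurate, then

$$r_i+r_j\ge2\,\omega_{ij}(\sigma\kappa_\delta)\qquad\text{for all } i,j.$$

The reason is that the dynamics may climb the function $u$ at a constant speed $\varepsilon$. Changing the relative value function by $u$ is then indistinguishable from changing the average cost by $\varepsilon$. The two can be told apart only within $\varepsilon$ of the top, where the climb must stop.

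**Proposition 2:** Let $\kappa\ge\sqrt2$, and suppose that $r_i+r_j\ge2\omega_{ij}(\sigma\kappa)$ for all $i,j$. Then (7), constructed with $\tau=\sigma\kappa$, is $(r,\delta(\kappa))$-accurate, where

$$\delta(\kappa)=NMm\,\kappa^2e^{1-\kappa^2/2}.$$

Together the two propositions give our main result.

**Theorem 1:** Let $0<\delta\le1/20$. If any estimator is $(r,\delta)$-accurate, then the artificial game with the same $r$ and with $\tau=\sigma\kappa_\delta$ is $(r,\delta')$-accurate, where

$$\delta'=30\,NMm\,\delta\log^{3/2}(1/\delta).$$

No constant multiplies the accuracies, and the comparison holds on all $N$ classes at once. The only loss is in the confidence, so the theorem is informative when $\delta$ is small compared with $1/(NMm)$.

The next result identifies the minimax error and shows when the second player is needed. Let $\mathcal R_{\rm avg}(\delta)$ be the minimax error among artificial MDPs. These are the estimators (7) with a single probability vector and a single offset for each $(x,a)$, both specified before the outcomes are seen. Let $\omega^{\rm conv}$ be the modulus of the convex hull of $F$.

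**Theorem 2:** Let $0<\delta\le1/20$, and let $\bar\kappa\ge\sqrt2$ solve $\delta(\bar\kappa)=\delta$. Then $\bar\kappa\le2\sqrt{\log(4NMm/\delta)}$, and

$$\omega(\sigma\kappa_\delta)\le\mathcal R(\delta)\le\omega(\sigma\bar\kappa),\qquad
\omega^{\rm conv}(\sigma\kappa_\delta)\le\mathcal R_{\rm avg}(\delta)\le\omega^{\rm conv}(\sigma\bar\kappa).$$

If the $F_l$ have a common member, each upper bound is at most $\bar\kappa/\kappa_\delta$ times the corresponding lower bound. This ratio is bounded by an absolute constant for $\delta\le1/(NMm)$, and it tends to one as $\log(1/\delta)/\log(2NMm)\to\infty$.

The same modulus governs the choice among given policies. Call an MDP admissible for a stationary policy $\mu$ if A.2 and A.3 hold when the minimum in (1) is replaced by the average under $\mu$.

**Corollary 1:** Consider MDPs admissible for every policy in a finite set $\Pi$. For $\kappa\ge\sqrt2$, artificial games select a policy whose average cost is within $2\omega(\sigma\kappa)$ of the best in $\Pi$, with probability at least $1-\#\Pi\cdot\delta(\kappa)$.

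Conversely, let $\Pi$ consist of the $M\ge2$ constant policies, let $\delta<1/2$, and let $0<\varepsilon<\omega(\sigma\kappa_\delta)$. Every selection rule loses at least $\varepsilon$, with probability greater than $\delta$, on some such MDP.

Trajectories might seem to escape these lower bounds by following the dynamics to the top of $u$. A "trembling hand" in the sense of [4] largely prevents this.

**Theorem 3:** Let $M\ge2$, $B\le2\sigma$ and $0<\delta\le1/20$. Suppose each design pair is the first step of a trajectory of length $H$. The later actions may depend on everything observed so far, provided each action always has probability at least $\varrho>0$. Then the minimax error is at least

$$\frac{\omega(\tau)-\tau/\sqrt{\min_am_a}}{\lceil\varrho^{-1}\log(16mH)\rceil},\qquad\text{where }\ \tau=\frac\sigma2\sqrt{\log\frac1{4\delta}}.$$

The upper bound of Theorem 2 continues to hold, since it uses only the first step of each trajectory.

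## VI. Statistical Complexity and the Curse of Dimensionality

Ormoneit and Glynn observed that reinforcement learning is at least as hard as regression, and they suggested learned low-dimensional features as a remedy. We now determine how much harder it is, and how much selecting coordinates can help.

Let $\mathcal X$ be the torus $(\mathbb R/\mathbb Z)^d$ or the cube $[0,1]^d$, with uniform measure $\lambda$. Let $F(\beta,k)$ be the functions of Hölder $C^\beta$ norm at most one that depend on at most $k\le d$ coordinates. For integer $\beta$, the derivatives of order $\beta-1$ are required to be Lipschitz. This class is a union of $\binom dk$ convex sets. Put

$$\zeta=\begin{cases}\min\{\beta,2\}&\text{on the torus,}\\ \min\{\beta,1\}&\text{on the cube,}\end{cases}\qquad\alpha=\frac{\zeta}{2\zeta+\min\{2k,d\}}.$$

Call the design *uniform* if there are constants $c_0,C_0>0$ such that, for every action and every box $I$,

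$$c_0m\lambda(I)-C_0\log m\le\#\{s\in\mathcal S_a:z_s\in I\}\le C_0\big(m\lambda(I)+\log m\big).\tag{8}$$

Independent uniform states and actions have this property with probability tending to one.

**Theorem 4:** Let $F=F(\beta,k)$. Fix $d,k,\beta,\sigma,M,c_0,C_0$ and let $m\to\infty$.

(a) For uniform designs,
$$\mathcal R(1/m)\asymp\Big(\frac{\log m}m\Big)^{\alpha},\qquad\mathcal R_{\rm avg}(1/m)\asymp\Big(\frac{\log m}m\Big)^{\zeta/(2\zeta+d)}.$$

(b) Suppose instead that the data form one trajectory of length $m$, with $M\ge2$ uniformly random actions and an arbitrary initial law. Consider the admissible MDPs for which the resulting state transition kernel dominates $\lambda/2$. The minimax error at $\delta=1/20$ lies between $c\,m^{-\alpha}/\log m$ and $C(\log^2m/m)^\alpha$, for constants $c,C>0$.

The exponents compare as follows.

| Problem and method | Exponent |
|---|---|
| Regression [8], [24] | $\beta/(2\beta+k)$ |
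| Average cost, best of all estimators (attained by the artificial game) | $\zeta/(2\zeta+\min\{2k,d\})$ |
| Average cost, best artificial MDP with fixed weights | $\zeta/(2\zeta+d)$ |

Order barriers for monotone numerical schemes go back to Godunov [25]. Here the barrier binds every estimator. For $\beta\ge1$ on the cube, the lower bound uses only affine functions. Knowing that $Q^*$ is affine in $d$ variables therefore gives the exponent $1/(2+d)$, which is no better than knowing that it is Lipschitz. On the other hand, the artificial game is stable for every data set and has an exponent independent of $d$ once $d\ge2k$.

## VII. Conclusions

For offline estimation of the optimal average cost under A.1–A.3, min–max combinations of local averages match every estimator in worst-case accuracy, up to the change of confidence in Theorem 1. In this model, the limitations of nonnegative weights belong to the problem itself.

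Our results concern the optimal cost and the choice among finitely many policies. We make no claim about the greedy policy of the artificial game. The hard MDPs may need of order $B/\varepsilon$ steps to mix, so the lower bounds do not apply when a fixed mixing time is guaranteed. Nor do they cover a simulator that can be queried adaptively at arbitrary states.

## Appendix

### I. Two MDPs That Are Hard to Distinguish

Fix $f\in F_i$, $g\in F_j$, $f_0\in F_{l_0}$, an action $a_0$, a number $\varepsilon>0$ and a probability measure $\nu$ on $\mathcal X$. Put $p=(f+g)/2$ and $u=(f-g)/2$.

Choose a path from a minimizer of $u$ to a maximizer. Let $\psi(z)$ be the first point on this path at which $u$ equals $\min\{u(z)+\varepsilon,\max u\}$. The first passage time is monotone in the level, so $\psi$ is Borel. Define

$$e(z)=\varepsilon+u(z)-u(\psi(z))=(u(z)-\max u+\varepsilon)_+\in[0,\varepsilon].\tag{9}$$

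Let $G$ be standard normal and $K$ a constant. The MDPs $\mathcal M^+$ and $\mathcal M^-$ act at $z$ as follows:

- Under $a_0$, we have $Y=\psi(z)$ and $C=p(z)-p(Y)\pm e(z)+\sigma G$.
- Under any other action, $Y\sim\nu$ and $C=f_0(z)+K-p(Y)$.

Let $h^\pm=p\pm u$, so that $h^+=f$ and $h^-=g$. By (9),

$$C+h^\pm(Y)=\begin{cases}\pm\varepsilon+h^\pm(z)+\sigma G,&a=a_0,\\ f_0(z)+K\pm u(Y),&a\ne a_0.\end{cases}$$

For large $K$ the action $a_0$ is minimizing everywhere. Hence (1) holds with

$$\eta^*=\pm\varepsilon,\qquad Q^*(\cdot,a_0)=h^\pm,\qquad Q^*(\cdot,a)=f_0+\text{const}\quad(a\ne a_0).$$

The noise is $\sigma G$ under $a_0$ and $\pm(u(Y)-\int u\,d\nu)$ otherwise. Both MDPs are therefore admissible if $\nu$ is a point mass. By Hoeffding's lemma, they are admissible for every $\nu$ if $\max u-\min u\le2\sigma$.

The two MDPs have the same transitions. Their only difference is a shift of $2e(z)$ in the Gaussian cost of $a_0$.

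### II. Proof of Lemma 1

The function $J_{ij}$ is lower semicontinuous in $x$ and continuous in $w$. It is strictly convex in $w$, because distinct probability vectors are not proportional. The minimizer is thus unique, and it is Borel by the measurable maximum theorem.

For given $u$ and $a$, let $t(u)$ be the unique solution of $\|(u-t)_+\|_a=\tau$. It is the smallest $t$ allowed in (2). For $w\in\Delta_a$,

$$w\cdot u\le t(u)+w\cdot(u-t(u))_+\le t(u)+\tau\|w\|.$$

Both inequalities are equalities when $w$ is proportional to $(u-t(u))_+$. Therefore

$$\min_{w\in\Delta_a}\{u(x)-w\cdot u+\tau\|w\|\}=u(x)-t(u).$$

The expression in braces is convex and continuous in $w$ on the compact convex set $\Delta_a$. It is affine in the finitely many values of $u$ that it involves, and these range over a convex set. The minimax theorem [26] lets us exchange $\min_w$ and $\sup_u$, giving

$$\min_{w\in\Delta_a}J_{ij}(x,w)=\sup_{u\in D_{ij}}\{u(x)-t(u)\}.$$

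Taking the supremum over $x$ and $a$ proves (3). ■

### III. Proof of Proposition 1

Suppose $r_i+r_j<2\omega_{ij}(\sigma\kappa_\delta)$. Then there are $u=(f-g)/2\in D_{ij}$, an action $a_0$ and a level $t$ such that

$$\varepsilon:=\max u-t>\frac{r_i+r_j}2,\qquad\|(u-t)_+\|_{a_0}<\sigma\kappa_\delta.$$

The second inequality is made strict by increasing $t$ slightly.

Use Appendix I with a point mass $\nu$ and an index $l_0$ minimizing $r_l$. Then $e=(u-t)_+$. The required accuracies are $r_i$ in $\mathcal M^+$ and $r_j$ in $\mathcal M^-$. The intervals of these radii around $\varepsilon$ and $-\varepsilon$ are disjoint. An $(r,\delta)$-accurate estimator would thus give a test between the two MDPs whose error probabilities sum to at most $2\delta$.

The informative data form a Gaussian vector with covariance $\sigma^2I$, whose two possible means are at distance $2\|e\|_{a_0}$. By the Neyman–Pearson lemma, the error probabilities of any test sum to at least $2\Phi(-\|e\|_{a_0}/\sigma)>2\delta$. This is a contradiction. ■

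If $\mathcal X$ is not path-connected and $\sigma>B/2$, the proposition holds with $\sigma$ replaced by $\sigma_0=(\sigma^2-B^2/4)^{1/2}$. Under $a_0$, randomize $Y$ between $z$ and a maximizer so that $Eu(Y)=\min\{u(z)+\varepsilon,\max u\}$, and use the cost noise $\sigma_0G$. The total noise $\sigma_0G\pm(u(Y)-Eu(Y))$ satisfies A.3. The testing bound then applies conditionally on the successors.

### IV. Proof of Proposition 2

**Bias.** Write $w=w_{ij}(x,a)$ and $b=b_{ij}(x,a)$. We claim that

$$b+w\cdot f\ge f(x)-r_i+\tau\|w\|\qquad(f\in F_i),\tag{10}$$

$$b+w\cdot g\le g(x)+r_j-\tau\|w\|\qquad(g\in F_j).\tag{11}$$

Inequality (10) is immediate from (4). For (11), Lemma 1 gives

$$b+w\cdot g-g(x)\le2J_{ij}(x,w)-\tau\|w\|-r_i\le2\omega_{ij}(\tau)-r_i-\tau\|w\|\le r_j-\tau\|w\|.$$

Both inequalities survive the addition of constants to $f$ and $g$. If $N=1$ and $F=-F$, then $D_{11}=F$, and both also hold with $b=0$.

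**Noise.** Let $\xi_s$ be the noise of sample $s$. The weights are evaluated at successors, which may be correlated with the noise. Fix $s,a,i,j$, let $w=w_{ij}(Y_s,a)$, and extend $w$ by zero outside $\mathcal S_a$. Put

$$Z=\sum_{s'\ne s}w_{s'}\xi_{s'}\Big/\Big(\sum_{s'\ne s}w_{s'}^2\Big)^{1/2},$$

with $Z=0$ if the denominator vanishes. Conditionally on $(C_s,Y_s)$, the variable $Z$ satisfies the bound in A.3. By the Cauchy–Schwarz inequality,

$$\Big|\sum_{s'}w_{s'}\xi_{s'}\Big|\le\|w\|\,(\xi_s^2+Z^2)^{1/2}.$$

Integrating the bound in A.3 over a Gaussian $\theta$ gives $E\exp(q\xi^2/(2\sigma^2))\le(1-q)^{-1/2}$ for $0\le q<1$. We apply this first to $Z$, conditionally, and then to $\xi_s$. Markov's inequality with $q=1-2/\kappa^2$ yields

$$P\Big(\Big|\sum_{s'}w_{s'}\xi_{s'}\Big|>\tau\|w\|\Big)\le\frac{e^{-q\kappa^2/2}}{1-q}=\frac{\kappa^2}2e^{1-\kappa^2/2}.\tag{12}$$

We need (12) only when $i=l(a)$ or $j=l(a)$. There are at most $2NMm$ such quadruples $(s,a,i,j)$. Hence, with probability at least $1-\delta(\kappa)$, none of the corresponding events in (12) occurs. Assume this from now on.

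**Iteration.** For $s\in\mathcal S_a$, the responses at $h^*$ are

$$v_s=C_s+h^*(Y_s)=\eta^*+Q^*(z_s,a)+\xi_s.$$

Let $x$ be a sampled successor. Choose $i=l(a)$ in (5) and use (10) to get a lower bound. Choose $j=l(a)$ and use (11) to get an upper bound. Together these give

$$|\hat\Gamma_{x,a}v-\eta^*-Q^*(x,a)|\le r_{l(a)}.$$

With $\rho=\max_ar_{l(a)}$, it follows that $|\hat Th^*-h^*-\eta^*|\le\rho$ at all sampled successors. Since $\hat T$ preserves order and commutes with constants, induction gives $|\hat T^nh^*-h^*-n\eta^*|\le n\rho$ there.

Finally, $h^*-\max h^*\le0\le h^*-\min h^*$, and $h^*$ has oscillation at most $B$. Therefore $|\hat T^n0-n\eta^*|\le n\rho+B$. Dividing by $n$ completes the proof. ■

### V. Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorem 1:* Let $\kappa=\kappa_\delta$. Since $\delta\le1/20$, we have $2\le\kappa^2\le2\log(1/\delta)$. Proposition 1 supplies the hypothesis of Proposition 2. The Gaussian tail bound

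$$\Phi(-\kappa)\ge\frac{\kappa}{1+\kappa^2}\,\frac{e^{-\kappa^2/2}}{\sqrt{2\pi}}$$

gives $e^{-\kappa^2/2}\le\frac32\sqrt{2\pi}\,\kappa\delta$. Thus $\delta(\kappa)\le10.3\,NMm\,\kappa^3\delta\le\delta'$. ■

*Proof of Theorem 2:* The bounds on $\mathcal R$ follow from the two propositions with equal $r_l$. Applying Proposition 2 to the convex hull of $F$ gives the upper bound on $\mathcal R_{\rm avg}$.

For the lower bound on $\mathcal R_{\rm avg}$, suppose an artificial MDP has accuracy $\rho$ with failure probability at most $\delta$. Fix $x$, $a_0$ and $f\in F$, and let $w$ and $b$ be its weights and offset at $(x,a_0)$. Consider the MDP in which every transition leads to $x$, at cost

$$f(z)-f(x)+\sigma G+K\,\mathbb 1(a\ne a_0).$$

This MDP is admissible, with $\eta^*=0$. The artificial MDP has the single state $x$. As $K\to\infty$, its value converges in total variation to a normal variable with mean $b+w\cdot f-f(x)$ and standard deviation $\sigma\|w\|$. Accuracy therefore requires

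$$|b+w\cdot f-f(x)|+\sigma\kappa_\delta\|w\|\le\rho.$$

This inequality extends to the convex hull of $F$. Applying it to two members of the hull gives $J(x,w)\le\rho$, where $J$ refers to the hull and $\tau=\sigma\kappa_\delta$. Lemma 1 now gives $\omega^{\rm conv}(\sigma\kappa_\delta)\le\rho$.

If the classes have a common member, then each $D_{ij}$ is convex and contains zero. Scaling $(u,t)$ in (2) shows that $\omega(\tau)/\tau$ is nonincreasing, and the same holds for $\omega^{\rm conv}$. The bound on $\bar\kappa$ follows from $\delta(\kappa)\le4NMm\,e^{-\kappa^2/4}$. The statements about $\bar\kappa/\kappa_\delta$ follow from this bound, the equation $\delta(\bar\kappa)=\delta$, and $\kappa_\delta^2\sim2\log(1/\delta)$. ■

*Proof of Corollary 1:* Replace the minimum in (6) by the average under $\mu$, and take all $r_l=\omega(\sigma\kappa)$. Appendix IV applies without change. Select the policy with the smallest estimate and take a union bound over $\Pi$.

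For the converse, use the pair in Appendix III with the given $\varepsilon$, but make every action other than $a_0$ a self-loop of cost zero. The policy $a_0$ has average cost $\pm\varepsilon$, and the other constant policies have average cost zero. For each of these policies, $h^\pm$ is a relative value function and all action values equal $h^\pm$ plus a constant. So both MDPs are admissible for $\Pi$.

Choosing $a_0$ in $\mathcal M^+$ loses $\varepsilon$, and so does rejecting it in $\mathcal M^-$. By the testing bound, the probabilities of these two errors sum to more than $2\delta$. ■

### VI. Proof of Theorem 3

Let $L=\lceil\varrho^{-1}\log(16mH)\rceil$. Take any $(u,a_0,t_0)$ allowed in (2), and put $t=\max\{t_0,\min u\}$. Then

$$\|(u-t)_+\|_{a_0}\le\tau,\qquad t-t_0\le\tau/\sqrt{m_{a_0}}.$$

It suffices to show that the minimax error is at least $\varepsilon=(\max u-t)/L$. We may assume $\varepsilon>0$, and we have $\varepsilon\le B\le2\sigma$. Use Appendix I with $\nu$ concentrated at a minimizer of $u$.

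The action rule and the transitions are the same in both MDPs. By the chain rule, the relative entropy between the two laws of the data is

$$\mathrm{KL}=\frac2{\sigma^2}\,E\sum e(X)^2,$$

where the sum runs over all steps at which $a_0$ is applied, and $X$ is the current state.

Divide these steps into maximal runs of consecutive uses of $a_0$ within a trajectory. Suppose a run starts at $y$. By (9), the sum of $e$ over its first $n\le L$ steps telescopes to

$$(u(y)+n\varepsilon-\max u)_+\le(u(y)-t)_+.$$

Since $e\ge0$, the sum of $e^2$ over these steps is at most $(u(y)-t)_+^2$. Runs that begin at design pairs thus contribute at most $\tau^2$ in total. All other runs begin at a minimizer of $u$, and their first $L$ steps contribute zero.

A given step lies beyond the first $L$ steps of a run with probability at most $(1-\varrho)^L$. It then contributes at most $\varepsilon^2$. Hence

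$$\mathrm{KL}\le\frac2{\sigma^2}\big(\tau^2+mHe^{-\varrho L}\varepsilon^2\big)\le\frac12\log\frac1{4\delta}+\frac12<\log\frac1{4\delta}.\tag{13}$$

By the Bretagnolle–Huber inequality [27], the error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}>2\delta$. No estimator can therefore have accuracy smaller than $\varepsilon$ in both MDPs. ■

### VII. Proof of Theorem 4

Put $d'=\min\{2k,d\}$, so that $\alpha(2+d'/\zeta)=1$. Constants below may depend on the fixed parameters.

*Upper bounds in (a):* At $\delta=1/m$, both $\kappa_\delta^2$ and $\bar\kappa^2$ are of order $\log m$. Each $u\in D_{ij}$ depends on a set $V$ of at most $d'$ coordinates. If $x$ maximizes $u$, then

$$u(z)\ge\max u-C\max_{v\in V}|z_v-x_v|^\zeta.$$

For $\zeta\le1$ this is Hölder continuity. For $\zeta>1$ we are on the torus, where the gradient vanishes at $x$.

Thus, for small $\varepsilon$, we have $u\ge\max u-\varepsilon$ on a box of volume at least $c\varepsilon^{d'/\zeta}$. Take $\varepsilon=C_1(\log m/m)^\alpha$, so that $m\varepsilon^{d'/\zeta}/\log m\to\infty$. If $\max u-t>2\varepsilon$, the left inequality in (8) gives

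$$\|(u-t)_+\|_a^2\ge c\,m\,\varepsilon^{2+d'/\zeta}=c\,C_1^{1/\alpha}\log m.$$

For large $C_1$ this exceeds $\sigma^2\bar\kappa^2$. Hence $\omega(\sigma\bar\kappa)\le2\varepsilon$. The same argument with $d$ in place of $d'$ bounds $\omega^{\rm conv}$.

*Lower bounds in (a):* Let $\chi(y)=|\sin\pi y|^\zeta$ on the torus and $\chi(y)=y^\zeta$ on the cube. In both cases $\chi$ has finite $C^\beta$ norm. Split $\{1,\dots,d'\}$ into sets $V_1,V_2$ of size at most $k$. For small $c_1>0$, the functions

$$f=-2c_1\sum_{v\in V_1}\chi(x_v),\qquad g=2c_1\sum_{v\in V_2}\chi(x_v)$$

belong to $F$. Their half-difference $u=-c_1\sum_{v\le d'}\chi(x_v)$ has maximum zero, and $\{u>-\varepsilon\}$ lies in a box of volume at most $C\varepsilon^{d'/\zeta}$. By (8),

$$\|(u+\varepsilon)_+\|_a^2\le C\varepsilon^2\big(m\varepsilon^{d'/\zeta}+\log m\big).$$

This is at most $\sigma^2\kappa_{1/m}^2$ when $\varepsilon=c(\log m/m)^\alpha$ with $c$ small. The convex hull of $F$ contains $\pm c\sum_{v\le d}\chi(x_v)$, which gives the corresponding bound with $d$ in place of $d'$. Theorem 2 now proves (a).

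*Lower bound in (b):* Use the same $u$, with $c_1$ so small that its oscillation is at most $2\sigma$. Let $\tau$ be as in Theorem 3, and let $t=-cm^{-\alpha}$. For small $c$ and large $m$,

$$t\ge\min u,\qquad m\int(u-t)_+^2\,d\lambda\le\tau^2.$$

Use Appendix I with $\nu=\lambda$, initial law $\lambda$, and $\varepsilon=|t|/L$, where $L=\lceil M\log(16m)\rceil$. Under uniformly random actions, the state kernel dominates $\lambda/2$.

Every run of $a_0$ starts from one of at most $m$ fresh draws from $\lambda$. The first $L$ steps of all runs therefore contribute at most $\tau^2$ to $E\sum e(X)^2$. So (13) holds with $mH$ replaced by $m$ and $\varrho=1/M$. The minimax error is at least $\varepsilon$.

*Upper bound in (b):* The observed chain has an invariant law $\pi\ge\lambda/2$. Its $n$-step law is within $2^{-n}$ of $\pi$ in total variation.

Keep one transition in every $\lceil2\log_2m\rceil+1$. The joint law of the $m'\asymp m/\log m$ retained transitions is within $1/m$ of that of independent transitions started from $\pi$. For independent transitions, the left inequality in (8) holds for $m'$ with probability tending to one. To see this, approximate each box from inside on a grid of mesh $1/m'$, and apply Bernstein's inequality and a union bound.

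Conditionally on the retained design, Proposition 2 and the modulus bound in (a) give an error of at most $C(\log m'/m')^\alpha\le C'(\log^2m/m)^\alpha$, with probability tending to one. ■
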